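\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{Spontaneous Bottlenecks and a Square-Root Law for the Relaxation of
Finite-State Schr\"odinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Onsager operator of a Schr\"odinger bridge on binary sequences
of length $n$. The reference chain flips the coordinates independently for a
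time $T$, and each endpoint law is a product of blocks of at most $\Delta$
coordinates.

We prove that the bridge can have a bottleneck even though the reference
chain and both endpoint laws satisfy logarithmic Sobolev inequalities
uniformly in $n$. The critical horizon is $\log\Delta+O(1)$. Above it, the
Onsager spectral gap is at least $2/3$. Below it, the optimal coupling can
split into two phases, each endpoint almost determines the phase, and the
gap is $O(\sqrt{\Delta/n})$. The Schr\"odinger Bridge Onsager Flow and
Sinkhorn's algorithm then need time of order $\sqrt n$ to reach a fixed
accuracy. After a bounded reweighting of the target, this happens from the
standard initialization.

The lower bound on the time matches an upper bound up to absolute constants,
jointly in the dimension, the block size and the noise level. The construction
also applies to the quadratic cost on $[-1,1]^n$, where the order $n^{-1/2}$
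of the gap is optimal as well.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Schr\"odinger bridge is the path law closest in relative entropy to a
reference Markov process among all laws with two prescribed endpoint
marginals \cite{leonard,nutz}. On a finite state space $S$, with transition
kernel $K>0$ and endpoint laws $\mu,\nu>0$, it is determined by a single
terminal potential. For $g:S\to\mathbb R$, put
\begin{equation}\label{eq:pig}
Z_g(x)=\sum_yK(x,y)e^{g(y)},\qquad
\pi_g(x,y)=\mu(x)\frac{K(x,y)e^{g(y)}}{Z_g(x)},\qquad
m_g(y)=\sum_x\pi_g(x,y).
\end{equation}
The Schr\"odinger potential $g^\star$ solves $m_{g^\star}=\nu$ and is unique
up to constants. It minimizes the convex semi-dual
$\mathcal J(g)=\E_\mu\log Z_g-\E_\nu g$, whose gradient is $m_g-\nu$. The
endpoint coupling of the bridge is $\pi^\star=\pi_{g^\star}$.

Benabdallah and Dlala \cite{BD} studied the potential flow
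\begin{equation}\label{eq:flow}
\dot g_t=-\log\frac{m_t}{\nu},\qquad m_t=m_{g_t};
\end{equation}
see also \cite{karimi}. We omit their gauge correction, which only adds a
constant to $g_t$. The Euler scheme with unit step is Sinkhorn's algorithm,
\begin{equation}\label{eq:sinkhorn}
g_{t+1}=g_t-\log\frac{m_t}{\nu},\qquad t=0,1,2,\dots
\end{equation}
Along \eqref{eq:flow}, the marginal follows the Schr\"odinger Bridge Onsager
Flow (SBOF), $\dot m_t=-\mathsf K_{g_t}\log(m_t/\nu)$. The Onsager operator
$\mathsf K_g=\nabla^2\mathcal J(g)$ has the Dirichlet form
\[
\langle f,\mathsf K_gf\rangle=\E\,\Var\bigl(f(Y)\mid X\bigr),
\qquad (X,Y)\sim\pi_g .
\]
The exponential rate obtained in \cite{BD} comes from a compactness
argument. The first open problem stated there is to relate the spectrum of
$\mathsf K_g$ to the spectral gap of the reference chain and to $\mu,\nu$.
The basic quantity is the \emph{Onsager gap}
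\begin{equation}\label{eq:gap}
\lambda(\mu,\nu)=\inf_{f\ \text{nonconstant}}
\frac{\langle f,\mathsf K_{g^\star}f\rangle}{\Var_\nu f}.
\end{equation}
It is an upper bound for the Poincar\'e constant $\lambda_{g_0}$ of
\cite{BD}, for every initial potential. Moreover, $1-\lambda$ is the squared
maximal correlation of $\pi^\star$, and the asymptotic convergence factor of
Sinkhorn's algorithm \cite{knight}.

For sequence generation, what matters is the dependence on the length $n$.
One would expect the bridge to be well conditioned, uniformly in $n$,
whenever the reference chain and both endpoint laws are. This is true when
the whole problem factorizes. We show that it fails in the simplest case
beyond that one: the reference acts independently on the coordinates, and
$\mu$ and $\nu$ are products of blocks of bounded size, for two different
partitions. We also determine how slow the relaxation can be.

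Contraction in Hilbert's metric \cite{FL} gives a rate that is exponentially
small in $n$ for these problems. L\'eger \cite{leger} proved a $1/t$ bound for
the marginal entropy, and Ghosal and Nutz \cite{GN} a $1/t^2$ bound. Our upper
bound on the time is an adaptation of theirs. In Euclidean space, exponential
rates are known under convexity-type assumptions or functional inequalities
for conditional laws \cite{CDG,CCGT,CDV,delmoral}. For strongly log-concave
marginals these include rates that do not depend on the dimension. He
\cite{he} recently bounded the iteration count in terms of the gap and the
distance to the optimal potentials. He also proved lower bounds for explicit
block matrices, by showing that the potentials must travel far at a bounded
speed. The last step of our argument is of the same kind. The difficulty here
is that no obstruction can be placed in the kernel or in either marginal. To
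our knowledge, it was not known whether logarithmic Sobolev inequalities for
both marginals suffice for a dimension-free rate at fixed noise, even for
the quadratic cost.

The mechanism comes from statistical mechanics. The marginal constraints
force the coupling to choose between two macroscopic ways of matching the
endpoints. Independent bits carried by each endpoint favor one choice or the
other, so the conditional log-odds of the two phases fluctuate on the scale
$\sqrt n$. This is the random-field effect of Imry and Ma \cite{IM} and
Aizenman and Wehr \cite{AW}. Hence $X$ alone and $Y$ alone almost determine
the same fair bit, and this bit is a slow mode of $\mathsf K_{g^\star}$. The
potentials are not explicit, so we prove the fluctuation bound for
\emph{every} potential. For this we use random chains, as in Lubell's proof
of Sperner's theorem and its application to anticoncentration
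\cite{lubell,erdos}.

\paragraph{Contributions.}
Write $\beta$ for the inverse temperature of the reference kernel and $\Delta$
for the block size.
\begin{enumerate}
\item We construct block-product endpoint laws with Onsager gap
$O(\sqrt{\Delta/n})$. Thus no dimension-free lower bound on the gap can be
given in terms of spectral gaps or logarithmic Sobolev constants of the
reference chain and the endpoint laws.
\item We show that the worst-case relaxation time of the SBOF and of
Sinkhorn's algorithm has order $\beta\sqrt{\Delta n}$. Before that time, the
worst-case entropy has order $\beta^2\Delta n/t^2$.
\item We locate the horizon below which the gap can close:
$T=\log\Delta+O(1)$.
\item We prove the same lower bounds for the quadratic cost. In that case a
Bochner argument shows that the gap of our examples has order exactly
$n^{-1/2}$.
\end{enumerate}

Section~\ref{sec:results} states the results. Section~\ref{sec:dynamics}
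gives a comparison principle for the potential dynamics.
Section~\ref{sec:phases} constructs the endpoint laws and proves phase
coexistence. Section~\ref{sec:onsager} bounds the Onsager gap, and
Section~\ref{sec:slow} proves slow relaxation. The estimates in the opposite
direction are proved in the appendices.

\section{Schr\"odinger Bridges between Block-Product Laws}
\label{sec:results}

\subsection{Reference dynamics and endpoint laws}

Let $S=\mathbb X^n$ and
\begin{equation}\label{eq:kernel}
K(x,y)=\mathrm{const}\cdot e^{-\beta|x-y|^2/2}.
\end{equation}
We treat two cases together.
\begin{itemize}
\item \emph{The finite-state case.} Here $\mathbb X=\{-1,1\}$ and $K=e^{TQ}$,
where $Q$ flips each coordinate at rate $1/2$. The spectral gap of $Q$ is
$1$, and $\tanh\beta=e^{-T}$.
\item \emph{The Euclidean case.} Here $\mathbb X=[-1,1]$ and $K$ is the
Brownian kernel at time $T=1/\beta$. Sums over $S$ are read as Lebesgue
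integrals and laws as densities. Potentials and logarithms of endpoint
densities are bounded measurable functions.
\end{itemize}

Let $\mathcal B_\Delta$ be the class of positive laws that factorize over
some partition of the coordinates into blocks of size at most $\Delta$. Let
$\mathcal B_\Delta^+\supset\mathcal B_\Delta$ consist of the tensor products
of laws, each of which has a density in $[1/2,2]$ relative to a member of
$\mathcal B_\Delta$. This class allows bounded reweightings, as in
reward-guided generation.

We write $\|m-\nu\|_{\TV}=\sup_A|m(A)-\nu(A)|$, and $\Lip(f)$ for the largest
change of $f$ caused by changing one coordinate. The letters $c,C$ denote
positive absolute constants, which may change from line to line. We use the
bounded differences and Efron--Stein inequalities for independent variables
\cite{BLM}.

\subsection{Main results}

All statements about $m_t$ hold for both \eqref{eq:flow} and
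\eqref{eq:sinkhorn}.

\begin{theorem}[Spontaneous bottleneck]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds in both
cases. If $\Delta\ge C$, $\beta\Delta\ge C$ and $n\ge C\Delta$, then there
exist $\mu,\nu\in\mathcal B_\Delta$, with block densities bounded above and
away from zero in terms of $\Delta$ alone, that have the following properties.
\begin{enumerate}
\item[(i)] $\lambda(\mu,\nu)\le C\sqrt{\Delta/n}$.
\item[(ii)] There is an initial potential with $|m_0/\nu-1|\le1/2$ everywhere
such that
\[
\|m_t-\nu\|_{\TV}\ge c\qquad\text{for all }t\le c\beta\sqrt{\Delta n}.
\]
\item[(iii)] There is an explicit function $\chi:S\to\{-1,0,1\}$ with
$\E_\nu\chi=0$ for which the dynamics with source $\mu$ and target
$\nu^+=(1+\chi/2)\nu$ satisfies
\[
\|m_t-\nu^+\|_{\TV}\ge c\qquad\text{for all }t\le c\beta\sqrt{\Delta n}.
\]
Here $g_0$ may be $0$, $\log\nu^+$, or the Schr\"odinger potential of
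$(\mu,\nu)$.
\end{enumerate}
\end{theorem}

For any fixed horizon, the theorem applies with a block size independent of
$n$. By the Holley--Stroock perturbation lemma and tensorization \cite{HS,BGL},
the laws $\mu,\nu,\nu^+$ satisfy logarithmic Sobolev inequalities with
constants depending only on $\Delta$. These refer to single-coordinate flips
in the finite-state case and to the usual gradient in the Euclidean case.

The time scale in Theorem~\ref{thm:main} is sharp in all three parameters.

\begin{theorem}[Square-root law]\label{thm:law}
Let $g_0=\log\nu$. For every source $\mu$, every $\nu\in\mathcal B_\Delta^+$
and every $t>0$,
\begin{equation}\label{eq:upper}
\KL(m_t\|\nu)\le\frac{512\,\beta^2\Delta n}{t^2}.
\end{equation}
Conversely, suppose that $\Delta\ge C$, $\beta\Delta\ge C$ and
$C\beta\Delta\le t\le c\beta\sqrt{\Delta n}$. Then there are
$\mu\in\mathcal B_\Delta$ and $\nu\in\mathcal B_\Delta^+$, with logarithmic
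Sobolev constants depending only on $\Delta$, such that
$\KL(m_t\|\nu)\ge c\beta^2\Delta n/t^2$.
\end{theorem}

The last theorem shows that the hypothesis on $\beta\Delta$ is needed, and
that the exponent in Theorem~\ref{thm:main}(i) is optimal for smooth
Euclidean laws.

\begin{theorem}[Coercivity]\label{thm:coercive}
\begin{enumerate}
\item[(i)] In the finite-state case, if $\beta\Delta\le1/8$, then
$\lambda(\mu,\nu)\ge2/3$ for all $n$ and all $\mu,\nu\in\mathcal B_\Delta$.
\item[(ii)] In the Euclidean case, let $\mu=e^{-U}$ with $U\in C^2(S)$ and
$\nabla^2U\ge-L\,\mathrm{Id}$, where $L\ge0$. Suppose that
$\Var_\mu h\le C_P\E_\mu|\nabla h|^2$ for all smooth $h$. Then, for every $\nu$,
\[
\lambda(\mu,\nu)^{-1}\le1+\sqrt{C_P}\bigl(1+\sqrt{1+LC_P}\bigr)\beta\sqrt n .
\]
\end{enumerate}
\end{theorem}

In the finite-state case, Theorem~\ref{thm:coercive}(i) applies when
$T\ge\log\Delta+\log16$, and Theorem~\ref{thm:main} applies when
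$0<T\le\log\Delta-C$. In the Euclidean case, the source constructed below is
a product of copies of one smooth positive block law. Thus $L$ and $C_P$ do
not depend on $n$, and $\lambda(\mu,\nu)\asymp n^{-1/2}$ for fixed $\beta$ and
$\Delta$.

\section{Potential Dynamics and a Comparison Principle}
\label{sec:dynamics}

Define
\[
\mathcal Tg=g-\log m_g=-\log\sum_x\frac{\mu(x)K(x,\cdot)}{Z_g(x)}.
\]
This map does not involve the target. It preserves order and commutes with
the addition of constants, so it is nonexpansive for $\|\cdot\|_\infty$. By
\eqref{eq:kernel},
\begin{equation}\label{eq:lipT}
\Lip(\mathcal Tg)\le2\beta\qquad\text{for every }g.
\end{equation}
The two dynamics take the form
\begin{equation}\label{eq:duhamel}
g_t=e^{-t}g_0+\int_0^te^{s-t}(\mathcal Tg_s+\log\nu)\,ds,
\qquad\qquad g_{t+1}=\mathcal Tg_t+\log\nu .
\end{equation}
In particular, the flow is globally well posed on bounded functions.

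\begin{lemma}\label{lem:compare}
Let $g_t$ and $g'_t$ follow the same dynamics, with the same source and with
targets $\nu$ and $\nu'$. Then
\[
\|g_t-g'_t\|_\infty\le\|g_0-g'_0\|_\infty+t\,\|\log(\nu/\nu')\|_\infty .
\]
\end{lemma}

\begin{proof}
For the iteration, use induction. For the flow, put
$\delta(t)=\|g_t-g'_t\|_\infty$ and $\rho=\|\log(\nu/\nu')\|_\infty$. By
\eqref{eq:duhamel},
$e^t\delta(t)\le\delta(0)+\int_0^te^s(\delta(s)+\rho)\,ds$. The function
$\delta(0)+\rho t$ satisfies this relation with equality, so Gr\"onwall's
lemma gives the claim.
\end{proof}

\section{Construction of the Endpoint Laws and Phase Coexistence}
\label{sec:phases}

\subsection{The endpoint laws}
\label{subsec:construction}

Let $G=(V,E)$ be a cubic bipartite graph with parts $V_+,V_-$ of size $\ell$,
so that $|E|=3\ell$. We require an involutive automorphism $\iota$ that
exchanges the two parts, and the edge expansion
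\begin{equation}\label{eq:expansion}
|\partial A|\ge\tfrac1{20}\min\{|A|,|V\setminus A|\},\qquad A\subset V.
\end{equation}
Such graphs exist for all large even $\ell$. Indeed, by Friedman's theorem
\cite{friedman} there is a cubic graph on $\ell$ vertices whose nontrivial
eigenvalues have modulus at most $2.9$. Its bipartite double cover has second
eigenvalue at most $2.9$, which implies \eqref{eq:expansion}. Order the three
edges at each vertex compatibly with $\iota$.

Let $q\ge2^{10}$ be a power of two and put $\eta=1/q$. The number $q$ is an
absolute constant, fixed in Lemma~\ref{lem:phases}. Let $d$ be the largest
multiple of $2q^3$ with $(4q+2)d\le\Delta$. A \emph{channel} is a group of $d$
coordinates. Using repeated rows of a Hadamard matrix of order $2q^3$, we
encode the symbols of $[q]^3\sqcup[q]\sqcup\{*\}$ as pairwise orthogonal
vectors in $\{-1,1\}^d$.

The source has a \emph{label} $a_u=(a_{u,e})_{e\ni u}\in[q]^3$ and a
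\emph{flag} $s_u\in\{0,1\}$ at each vertex $u$. The target has a label
$b_u=(b_{u,e})_{e\ni u}\in[q]^3$ and a flag $s'_u\in\{0,1\}$ at each vertex,
and a label $b_e\in[q]$ on each edge. Each vertex $u$ owns $4q+2$ channels,
which carry the following symbols.
\begin{center}
\begin{tabular}{l|l|l}
channels of $u$ & source & target\\ \hline
$q$ vertex channels & $a_u$ & $b_u$\\
$q$ channels for each edge $e\ni u$ & $a_{u,e}$ & $b_e$\\
first flag channel & $a_u$ if $s_u=1$, otherwise $*$ & $b_u$\\
second flag channel & $a_u$ & $b_u$ if $s'_u=1$, otherwise $*$
\end{tabular}
\end{center}
The source has one block per vertex $u$, made of all the channels of $u$. The
target has one block per vertex, made of its vertex and flag channels, and one
block per edge $e$, made of the $2q$ channels carrying $b_e$. A
\emph{codeword} of a block is the encoding of a value of its label and, if it
has one, its flag.

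Under $\mu$ and under $\nu$ the blocks are independent. With probability
$\eta$, a block is uniform on its whole state space. With probability
$1-\eta$, it is a uniformly chosen codeword. In the Euclidean case the
coordinates of this codeword are then multiplied by independent variables
with a fixed smooth density supported in $[1-\eta,1]$. The block densities
are bounded as required in Theorem~\ref{thm:main}.

Call a block \emph{regular} if it is within sup-distance $\eta$ of a codeword.
We then read its label and flag from that codeword. Given that a block is
regular, its label and flag are uniform and independent of the absolute values
of its coordinates. Changing a flag means changing the signs in its channel
accordingly.

The automorphism $\iota$ acts on $S$ by permuting coordinates, and it
preserves $\mu$, $\nu$ and $K$. Call the flag of a regular block at $u$
\emph{raised} if it equals $1$ and $u\in V_+$, or if it equals $0$ and
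$u\in V_-$. Otherwise call it \emph{lowered}. Put
\begin{equation}\label{eq:chi}
\chi(y)=\operatorname{sign}\bigl(\#\{\text{raised flags of }y\}
-\#\{\text{lowered flags of }y\}\bigr).
\end{equation}
Then $\chi\circ\iota=-\chi$, and so $\E_\nu\chi=0$.

The construction uses $2\ell(4q+2)d$ coordinates. Given $n$, take the largest
even $\ell$ that fits, and make any remaining coordinates independent and
uniform under both laws. The bridge and the dynamics considered below
factorize over these extra coordinates. The extra factor cannot increase
$\lambda$ or decrease a total variation error, so we ignore it. Put
\begin{equation}\label{eq:parameters}
\kappa=\beta d,\qquad B=q\kappa .
\end{equation}
Then $\ell\asymp n/\Delta$ and $\kappa\sqrt\ell\asymp\beta\sqrt{\Delta n}$,
with absolute constants. By taking $C$ large in Theorem~\ref{thm:main}, we may
assume that $\kappa\ge\log q$ and that $\ell$ exceeds any given absolute
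constant.

\subsection{The two phases}

For a pair $(x,y)$, call a vertex $u$ \emph{on} if its source and target
blocks are regular and $a_u=b_u$. Call it \emph{off} if they are regular and
$a_u\ne b_u$. Define the defect sets
\[
D_\pm(x,y)=\{u\in V_\pm:u\text{ is not on}\}\cup
\{u\in V_\mp:u\text{ is not off}\},
\]
and the phases
\[
\Omega_\pm=\{|D_\pm|\le\ell/100\},\qquad
\Omega'_\pm=\{|D_\pm|\le\ell/200\}.
\]
Since $D_+\cup D_-=V$, the sets $\Omega_+$ and $\Omega_-$ are disjoint. They
are exchanged by $\iota$. The defect sets do not depend on the flags.

A source vertex can agree with the target label at that vertex, or with the
labels of its incident edges. It can rarely do both, because these target
labels are independent. An efficient coupling must therefore choose a large
independent set of $G$, and there are essentially two of them. The next lemma
makes this precise without using any information on the potential beyond its
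marginal.

\begin{lemma}\label{lem:phases}
Let $q$ be a sufficiently large absolute constant. Let $g$ be a potential
such that $\|m_g-\nu'\|_{\TV}\le\epsilon$ for some probability law
$\nu'\le2\nu$. Then
\[
\pi_g(\Omega'_+\cup\Omega'_-)\ge1-\epsilon-Ce^{-c\ell}.
\]
\end{lemma}

\begin{proof}
In this proof, the constants in $O(\cdot)$ do not depend on $q$. Put
$\Psi(x,y)=x\cdot y/(qd)$, so that $\beta\,x\cdot y=B\Psi$. Changing one block
changes $\Psi$ by at most $10$. If all blocks are exact codewords, then
\begin{equation}\label{eq:score}
\Psi=\sum_u\bigl(1+\eta s_u+\eta s'_u\bigr)\one_{\{a_u=b_u\}}
+\sum_u\sum_{e\ni u}\one_{\{a_{u,e}=b_e\}} .
\end{equation}
Moving every coordinate by at most $\eta$ changes $\Psi$ by $O(\eta\ell)$.

\emph{Step 1: a lower bound on the potentials.} Define $\varphi,\psi$ by
\[
e^{B\varphi(x)}=\sum_ye^{B\Psi(x,y)+g(y)-\beta|y|^2/2},\qquad
e^{B\psi(y)}=\sum_x\mu(x)e^{B(\Psi(x,y)-\varphi(x))}.
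\]
Each changes by at most $10$ when one block changes, and
\begin{equation}\label{eq:gibbs}
\pi_g(x,y)=\mu(x)m_g(y)e^{B(\Psi(x,y)-\varphi(x)-\psi(y))}.
\end{equation}
The exponential has $\mu$-mean one for every $y$. The entropy inequality
therefore gives, for any coupling $\gamma$ of $\mu$ and $\nu$,
\[
\E_\mu\varphi+\E_\nu\psi\ge\E_\gamma\Psi-B^{-1}\KL(\gamma\|\mu\otimes\nu).
\]
Choose $\gamma$ as follows. Draw uniform source labels $a$. Set $b_u=a_u$ for
$u\in V_+$. Set $b_e=a_{v,e}$, where $v$ is the endpoint of $e$ in $V_-$. Draw
the remaining labels, the flags and the noise independently. The target labels
are then independent and uniform, so $\gamma$ couples $\mu$ and $\nu$. By
\eqref{eq:score}, $\E_\gamma\Psi\ge4\ell-O(\eta\ell)$. The endpoints are
conditionally independent given $a$, so
$\KL(\gamma\|\mu\otimes\nu)\le6\ell\log q\le6B\eta\ell$. Hence
\begin{equation}\label{eq:dual}
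\E_\mu\varphi+\E_\nu\psi\ge4\ell-O(\eta\ell).
\end{equation}

\emph{Step 2: an upper bound on $\Psi$.} Assign a fixed default label to each
irregular block. Let $I=\{u:a_u=b_u\}$, and let $e(I)$ be the number of edges
inside $I$. Put
\begin{align*}
\err_1(x)&=10\,\#\{\text{irregular blocks of }x\}
+\#\{e=uv:a_{u,e}=a_{v,e}\},\\
\err_2(y)&=10\,\#\{\text{irregular blocks of }y\}
+\#\{(u,e):u\in e,\ b_{u,e}=b_e\}.
\end{align*}
An edge $e=uv$ contributes at most $1+\one_{\{a_{u,e}=a_{v,e}\}}$ to the double
sum in \eqref{eq:score}. If $u,v\in I$, it contributes exactly
$\one_{\{b_{u,e}=b_e\}}+\one_{\{b_{v,e}=b_e\}}$. Replacing each block by a
codeword with its label, we obtain, for all $(x,y)$,
\begin{equation}\label{eq:primal}
\Psi\le3\ell+|I|-e(I)+\err_1(x)+\err_2(y)+O(\eta\ell).
\end{equation}

\emph{Step 3: concentration and expansion.} The functions $\err_1,\err_2$
have means $O(\eta\ell)$ under $\mu,\nu$, and block differences $O(1)$. By the
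bounded differences inequality, $\varphi$ and $\err_1$ are within $\eta\ell$
of their $\mu$-means outside a set of $\mu$-measure $Ce^{-c\ell}$. The same
holds for $\psi$ and $\err_2$ under $\nu$, and that exceptional set has
$m_g$-measure at most $\epsilon+Ce^{-c\ell}$. Finally, \eqref{eq:gibbs} gives
\[
\pi_g(\Psi-\varphi-\psi\le-\eta\ell)\le e^{-B\eta\ell}\le e^{-\ell}.
\]
Outside these events, \eqref{eq:dual} and \eqref{eq:primal} imply
$|I|-e(I)\ge\ell-O(\eta\ell)$, and only $O(\eta\ell)$ blocks are irregular.

Counting edges in the cubic bipartite graph $G$ gives
\[
3\bigl(\ell-|I|+e(I)\bigr)=2e(I)+e(V\setminus I)
\ge e(I)+e(V\setminus I)=|\partial(I\triangle V_+)|.
\]
The complement of $I\triangle V_+$ is $I\triangle V_-$. By
\eqref{eq:expansion}, one of these two sets has size $O(\eta\ell)$. Thus
$\min\{|D_+|,|D_-|\}=O(\eta\ell)$, which is at most $\ell/200$ when $q$ is
large.
\end{proof}

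The optimal coupling is unique, so it is invariant under $\iota$. Hence
\begin{equation}\label{eq:half}
\pi^\star(\Omega_+)=\pi^\star(\Omega_-)=\tfrac12-O(e^{-c\ell}).
\end{equation}

\section{Degeneracy of the Onsager Operator}
\label{sec:onsager}

\subsection{Fluctuations of the conditional log-odds}

For a potential $g$, define
\[
w_\pm(y)=\pi_g(\Omega_\pm\mid Y=y),\qquad
H_g(y)=\log\frac{w_+(y)}{w_-(y)},
\]
with $H_g(y)=0$ if $w_+(y)w_-(y)=0$. Whether this product vanishes does not
depend on $g$. Define $\tilde w_\pm(x)$ and $\tilde H_g(x)$ in the same way by
conditioning on $X=x$. Formula \eqref{eq:pig} gives
\begin{equation}\label{eq:Hlip}
\|H_g-H_{g'}\|_\infty\le2\|g-g'\|_\infty,\qquad
\|\tilde H_g-\tilde H_{g'}\|_\infty\le2\|g-g'\|_\infty .
\end{equation}

\begin{lemma}\label{lem:chain}
The following statements hold for every potential $g$.
\begin{enumerate}
\item[(a)] For every interval $J$ of length $\kappa$,
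\[
\nu(H_g\in J)+\mu(\tilde H_g\in J)\le C\ell^{-1/2}.
\]
\item[(b)] For each $M>0$ there are $c_M,\ell_M>0$, depending only on $M$,
with the following property. If $\ell\ge\ell_M$ and
$\nu(|H_g|\le M\kappa\sqrt\ell)\ge1/2$, then
$\E_\nu[\chi\one_{\{H_g>0\}}]\ge c_M$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat $H=H_g$. The proof of (a) for $\tilde H_g$ is the same, with the
first flag channel in place of the second.

\emph{A random chain.} Draw a configuration from $\nu$, and condition on
everything except the flags of its $N$ regular vertex blocks. Except with
probability $e^{-c\ell}$, we have $N\ge2\ell-\ell/200$. We assume this from
now on. It ensures that $w_\pm>0$ for all values of the flags.

Order the $N$ flags uniformly at random. Let $y_j$ be the configuration in
which exactly the first $j$ flags are raised. If $\xi$ is an independent
$\operatorname{Bin}(N,1/2)$ variable, then $y_\xi$ has the conditional law of
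the configuration. Let $\mathcal M=\{j:N/3\le j\le2N/3\}$, so that
$\Prob(\xi\notin\mathcal M)\le2e^{-c\ell}$.

\emph{Approximate monotonicity.} We claim that for $i<j$ in $\mathcal M$
there are events $A_{ij},A'_{ij}$ with
\begin{equation}\label{eq:exception}
\Prob(A_{ij}\mid y_i)\le2e^{-c(j-i)},\qquad
\Prob(A'_{ij}\mid y_j)\le2e^{-c(j-i)},
\end{equation}
outside which
\begin{equation}\label{eq:monotone}
H(y_j)-H(y_i)\ge\kappa(j-i)/4-2 .
\end{equation}

Put $k=j-i$, and let $F$ be the set of $k$ vertices whose flags differ in
$y_i$ and $y_j$. Define
\begin{align*}
\mathcal X_+&=\{x:(x,y_i)\in\Omega_+,\ |F\cap D_+(x,y_i)|\le k/20\},\\
\mathcal X_-&=\{x:(x,y_j)\in\Omega_-,\ |F\cap D_-(x,y_j)|\le k/20\}.
\end{align*}
Given $y_i$, the set $F$ is a uniform $k$-subset of the $N-i\ge\ell/2$ lowered
flags. If $(x,y_i)\in\Omega_+$, at most a fraction $1/50$ of these flags lie
in $D_+(x,y_i)$. Hoeffding's inequality for sampling without replacement
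\cite{hoeffding} shows that such an $x$ lies outside $\mathcal X_+$ with
conditional probability at most $e^{-ck}$. By Markov's inequality, the event
\[
A_{ij}=\{\pi_g(\mathcal X_+\mid y_i)<w_+(y_i)/2\}
\]
satisfies \eqref{eq:exception}. Given $y_j$, the set $F$ is a uniform
$k$-subset of the $j\ge\ell/2$ raised flags. So the same argument applies to
$A'_{ij}=\{\pi_g(\mathcal X_-\mid y_j)<w_-(y_j)/2\}$.

Take $x\in\mathcal X_+$ and $x'\in\mathcal X_-$. The inner product
$(x-x')\cdot(y_j-y_i)$ is a sum over the second flag channels of the vertices
$u\in F$. Suppose that $u$ lies in neither defect set.
\begin{itemize}
\item If $u\in V_+$, then in this channel $x$ carries $b_u$, $x'$ carries a
different label, and the target symbol changes from $*$ to $b_u$.
\item If $u\in V_-$, then $x'$ carries $b_u$, $x$ carries a different label,
and the target symbol changes from $b_u$ to $*$.
\end{itemize}
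In both cases, orthogonality shows that the contribution of $u$ is at least
$(1-8\eta)d$. Each of the at most $k/10$ other vertices contributes at least
$-4d$. Therefore $\beta(x-x')\cdot(y_j-y_i)\ge\kappa k/4$.

The potentials cancel in the identity
\[
\pi_g(x\mid y_j)\,\pi_g(x'\mid y_i)
=e^{\beta(x-x')\cdot(y_j-y_i)}\,\pi_g(x\mid y_i)\,\pi_g(x'\mid y_j).
\]
Sum it over $\mathcal X_+\times\mathcal X_-$, and recall that the phases do
not depend on the flags. Outside $A_{ij}\cup A'_{ij}$ we get
\[
w_+(y_j)w_-(y_i)\ge\tfrac14e^{\kappa k/4}\,w_+(y_i)w_-(y_j),
\]
which proves \eqref{eq:monotone}.

\emph{Proof of (a).} Let $R=\#\{j\in\mathcal M:H(y_j)\in J\}$. Suppose that
$H(y_i),H(y_j)\in J$ with $j-i>12$. Since $\kappa\ge1$, inequality
\eqref{eq:monotone} fails, so $A_{ij}\cup A'_{ij}$ occurs. By
\eqref{eq:exception},
\[
\E R^2\le25\,\E R+4\sum_{\substack{i,j\in\mathcal M\\ i<j}}
e^{-c(j-i)}\bigl[\Prob(H(y_i)\in J)+\Prob(H(y_j)\in J)\bigr]\le C\,\E R .
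\]
As $(\E R)^2\le\E R^2$, it follows that $\E R\le C$. Since
$\max_j\Prob(\xi=j)\le C\ell^{-1/2}$, this proves (a).

\emph{Proof of (b).} Here $o(1)$ denotes a quantity bounded by a function of
$\ell$ alone that tends to zero. By a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:slope}
H(y_j)-H(y_i)\ge\kappa(j-i)/5
\quad\text{for all $i,j\in\mathcal M$ with }j-i\ge\ell^{1/4}.
\end{equation}
Let $\Theta$ be the first $j\in\mathcal M$ with $H(y_j)\ge0$, or
$1+\max\mathcal M$ if there is none. Given $N$, it is independent of $\xi$.
Under \eqref{eq:slope}, and for $\xi\in\mathcal M$, the events
$\{H(y_\xi)>0\}$ and $\{\xi\ge\Theta\}$ agree unless
$\Theta\le\xi<\Theta+\ell^{1/4}$. Also
$\chi(y_\xi)=\operatorname{sign}(\xi-N/2)$. By the symmetry of the binomial
law,
\begin{align}
\E_\nu[\chi\one_{\{H>0\}}]
&\ge\E\bigl[\operatorname{sign}(\xi-N/2)\one_{\{\xi\ge\Theta\}}\bigr]-o(1)
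\notag\\
&\ge\Prob\bigl(\xi-N/2>|\Theta-N/2|\bigr)-o(1).\label{eq:threshold}
\end{align}

If \eqref{eq:slope} holds, $\xi\in\mathcal M$ and
$|H(y_\xi)|\le M\kappa\sqrt\ell$, then comparison with $y_\Theta$ or
$y_{\Theta-1}$ gives $|\xi-\Theta|\le5M\sqrt\ell+\ell^{1/4}+1$. By Chebyshev's
inequality, $|\xi-N/2|\le2\sqrt\ell$ with probability at least $7/8$. Thus,
for large $\ell$, the hypothesis of (b) implies
\[
\Prob\bigl(|\Theta-N/2|\le(5M+3)\sqrt\ell\bigr)\ge\tfrac14 .
\]
Independence and the central limit theorem for $\xi$ now bound the last
probability in \eqref{eq:threshold} below by a positive number that depends
only on $M$.
\end{proof}

\subsection{The slow mode}

Summing Lemma~\ref{lem:chain}(a) over intervals gives
$\E_\nu e^{-|H_g|}+\E_\mu e^{-|\tilde H_g|}\le C\ell^{-1/2}$. Moreover,
\[
|w_+-\one_{\{H_g>0\}}|\le e^{-|H_g|}+(1-w_+-w_-),
\]
and the same inequality holds on the source side. Under the hypothesis of
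Lemma~\ref{lem:phases}, we conclude that
\begin{equation}\label{eq:predict}
\E_{m_g}\bigl|w_+-\one_{\{H_g>0\}}\bigr|
+\E_\mu\bigl|\tilde w_+-\one_{\{\tilde H_g>0\}}\bigr|
\le C(\epsilon+\ell^{-1/2}).
\end{equation}
In other words, each endpoint predicts the phase.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $g=g^\star$ and $\epsilon=0$. Since $w(1-w)\le\min\{w,1-w\}$ on $[0,1]$,
inequality \eqref{eq:predict} gives
\[
\E\bigl(\one_{\Omega_+}-w_+(Y)\bigr)^2
+\E\bigl(\one_{\Omega_+}-\tilde w_+(X)\bigr)^2\le C\ell^{-1/2}.
\]
Consequently,
\[
\langle w_+,\mathsf K_{g^\star}w_+\rangle
\le\E\bigl(w_+(Y)-\tilde w_+(X)\bigr)^2\le C\ell^{-1/2}.
\]
On the other hand, \eqref{eq:half} and the law of total variance give
$\Var_\nu w_+=1/4-O(\ell^{-1/2})$. Take $f=w_+$ in \eqref{eq:gap}, and recall
that $\ell\asymp n/\Delta$.
\end{proof}

\section{Slow Relaxation and the Square-Root Law}
\label{sec:slow}

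A small gap only describes the linearization at $g^\star$. To obtain an error
of constant size, we show that a change of the potential by
$o(\kappa\sqrt\ell)$ cannot move mass between the phases. For $|r|\le1/2$, put
\[
\nu_r=(1+r\chi)\nu .
\]

\subsection{Rigidity of the phase probabilities}

\begin{lemma}\label{lem:rigid}
There are absolute constants $C_1,\epsilon_0>0$ such that the following holds
for $0<\epsilon\le\epsilon_0$ and $\ell\ge\epsilon^{-2}$. Suppose that
$|r|,|r'|\le1/2$ and
\[
\|m_g-\nu_r\|_{\TV}\le\epsilon,\qquad
\|m_{g'}-\nu_{r'}\|_{\TV}\le\epsilon,\qquad
\|g-g'\|_\infty\le\epsilon\kappa\sqrt\ell .
\]
Then $|\pi_g(\Omega_+)-\pi_{g'}(\Omega_+)|\le C_1\epsilon$. If, in addition,
$\pi_g(\Omega_+)\in[1/4,3/4]$, then $|r-r'|\le C_1\epsilon$.
\end{lemma}

\begin{proof}
By \eqref{eq:predict},
\[
\pi_g(\Omega_+)=\mu(\tilde H_g>0)+O(\epsilon)=\nu_r(H_g>0)+O(\epsilon),
\]
and likewise for $g'$ and $r'$. By \eqref{eq:Hlip} and
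Lemma~\ref{lem:chain}(a), the sets $\{H_g>0\}$ and $\{H_{g'}>0\}$ differ by a
set of $\nu$-measure $O(\epsilon)$. The same holds for $\tilde H$ and $\mu$.
This proves the first claim. It also shows that
\[
(r-r')\,\E_\nu[\chi\one_{\{H_g>0\}}]
=\nu_r(H_g>0)-\nu_{r'}(H_g>0)=O(\epsilon).
\]
For the second claim, it is enough to verify the hypothesis of
Lemma~\ref{lem:chain}(b) with an absolute constant $M$. Define
\[
\Lambda_\pm(y)=\log\sum_x\pi_g(x\mid y)
\exp\Bigl(-B\bigl(|D_\pm(x,y)|-\ell/200\bigr)_+\Bigr)\le0 .
\]
By \eqref{eq:gibbs}, changing one block changes $\Lambda_\pm$ by at most
$21B$. The Efron--Stein inequality gives
$\Var_\nu\Lambda_\pm\le C\kappa^2\ell$.

Lemma~\ref{lem:phases} and the assumption on $\pi_g(\Omega_+)$ give
$\E_{m_g}e^{\Lambda_\pm}\ge\pi_g(\Omega'_\pm)\ge1/4-O(\epsilon)$. For small
$\epsilon_0$, it follows that $\E_\nu e^{\Lambda_\pm}\ge1/8$, and hence that
$\nu(\Lambda_\pm\ge-\log16)\ge1/16$. Chebyshev's inequality now gives
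$\E_\nu\Lambda_\pm\ge-C\kappa\sqrt\ell$. Applied once more, it shows that both
$\Lambda_+$ and $\Lambda_-$ are at least $-M_0\kappa\sqrt\ell$ on a set of
$\nu$-measure at least $1/2$, where $M_0$ is absolute.

Finally, $e^{\Lambda_\pm}\le w_\pm+e^{-B\ell/200}$. On the same set, and for
large $\ell$, we therefore have $w_\pm\ge\frac12e^{-M_0\kappa\sqrt\ell}$ and
$|H_g|\le(M_0+1)\kappa\sqrt\ell$. The required lower bounds on $\ell$ hold once
$\epsilon_0$ is small enough.
\end{proof}

\subsection{The standard initialization}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $g_t$ follow the dynamics with target $\nu^+=\nu_{1/2}$. Then
$g'_t=g_t\circ\iota$ follows the dynamics with target $\nu_{-1/2}$. Each of
the three initial potentials satisfies $\|g_0-g'_0\|_\infty\le\log3$. By
Lemma~\ref{lem:compare},
\[
\|g_t-g'_t\|_\infty\le(t+1)\log3 .
\]
Fix a small absolute $\epsilon>0$. Suppose that
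$(t+1)\log3\le\epsilon\kappa\sqrt\ell$ and
$\|m_t-\nu_{1/2}\|_{\TV}\le\epsilon$. By symmetry,
$\|m_{g'_t}-\nu_{-1/2}\|_{\TV}\le\epsilon$, so Lemma~\ref{lem:rigid} applies.
Symmetry and Lemma~\ref{lem:phases} also give
\[
\pi_{g'_t}(\Omega_+)=\pi_{g_t}(\Omega_-)=1-\pi_{g_t}(\Omega_+)-O(\epsilon).
\]
The first claim of Lemma~\ref{lem:rigid} yields
$\pi_{g_t}(\Omega_+)=1/2+O(\epsilon)$. The second then yields
$1\le C_1\epsilon$, which is false for small $\epsilon$. Since
$\kappa\sqrt\ell\asymp\beta\sqrt{\Delta n}$, the result follows.
\end{proof}

\begin{remark}
Apply the same argument to the exact potential $g^+$ of the target $\nu^+$.
It shows that $g^+-g^\star$ has oscillation at least $c\beta\sqrt{\Delta n}$.
Thus reweighting the generated law by a factor between $1/2$ and $3/2$ can
require a change of order $\sqrt n$ in the terminal potential.
\end{remark}

\subsection{A warm start for the block-product target}

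\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $g^r$ be the Schr\"odinger potential of $(\mu,\nu_r)$. We first show that
\begin{equation}\label{eq:balanced}
\pi_{g^r}(\Omega_+)\in[1/4,3/4]
\end{equation}
for a sufficiently small absolute $r>0$. We have
$g^r-g^\star=\log(1+r\chi)+\mathcal Tg^r-\mathcal Tg^\star$. By
\eqref{eq:lipT} and the Efron--Stein inequality, this function has standard
deviation at most $C\kappa\sqrt\ell$ under $\nu$. Convexity of $\mathcal J$
gives
\begin{equation}\label{eq:KLsmall}
\KL(\pi^\star\|\pi_{g^r})=\mathcal J(g^r)-\mathcal J(g^\star)
\le r\Cov_\nu(\chi,g^r-g^\star)\le Cr\kappa\sqrt\ell .
\end{equation}

Suppose that $\pi_{g^r}(\Omega_+)<1/4$. By \eqref{eq:predict} and
Lemma~\ref{lem:chain}(a), the set
$\{\tilde H_{g^r}\le-c\kappa\sqrt\ell\}$ has $\mu$-measure at least $2/3$. Let
$A$ be the event that $X$ lies in this set and $(X,Y)\in\Omega_+$. Then
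$\pi_{g^r}(A)\le e^{-c\kappa\sqrt\ell}$, while $\pi^\star(A)\ge1/7$ by
\eqref{eq:half}. Data processing gives
\[
\KL(\pi^\star\|\pi_{g^r})\ge\tfrac17c\kappa\sqrt\ell-\log2,
\]
which contradicts \eqref{eq:KLsmall} for small $r$ and large $\ell$. The case
$\pi_{g^r}(\Omega_+)>3/4$ is the same with the phases exchanged. This proves
\eqref{eq:balanced}.

Now run the dynamics with target $\nu$ from $g_0=g^r$. Then
$|m_0/\nu-1|\le r$. The potential $g^r$ is stationary for the target $\nu_r$,
so Lemma~\ref{lem:compare} gives $\|g_t-g^r\|_\infty\le t\log2$. Fix an
absolute $\epsilon<\min\{\epsilon_0,r/C_1\}$. Applying Lemma~\ref{lem:rigid}
to $g=g^r$, $g'=g_t$ and $r'=0$, we see that $\|m_t-\nu\|_{\TV}>\epsilon$ for
all $t\le\epsilon\kappa\sqrt\ell$.
\end{proof}

\subsection{The entropy profile}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The upper bound is proved in Appendix~\ref{app:upper}. For the lower bound,
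let $c_0$ be the constant $c$ of Theorem~\ref{thm:main}, and put
$n_0=\lceil t^2/(c_0^2\beta^2\Delta)\rceil$. The assumptions on $t$ ensure that
$n_0\le n$ and that Theorem~\ref{thm:main} applies in dimension $n_0$. By part
(iii) and Pinsker's inequality, the pair $(\mu,\nu^+)$ in that dimension has
marginal entropy at least $2c_0^2$ at time $t$.

Take $\lfloor n/n_0\rfloor$ independent copies of this pair, and complete them
with uniform coordinates. The dynamics factorizes and the entropies add. The
total is at least $2c_0^2\lfloor n/n_0\rfloor\ge c\beta^2\Delta n/t^2$. The
logarithmic Sobolev inequalities are preserved by tensorization.
\end{proof}

\section{Conclusion and Perspectives}
\label{sec:conclusion}

The conditioning of a Schr\"odinger bridge cannot be inferred from functional
inequalities for its reference chain and its endpoint laws separately. Below
the horizon $\log\Delta+O(1)$, the constraints imposed by two block-product
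marginals can create two phases, between which the SBOF transfers mass slowly.
The resulting relaxation time has order $\beta\sqrt{\Delta n}$, which is the
largest that concentration of the target allows.

Three questions remain open. First, in the finite-state case with fixed $\beta$
and $\Delta$, we only place the smallest gap over $\mathcal B_\Delta$ between
the orders $n^{-1}$ and $n^{-1/2}$; see Remark~\ref{rem:crude}. Second, our
lower bound from the standard initialization uses a bounded, nonlocal
reweighting of the target. For an exact block-product target we have proved
it only from a warm start. Third, the blocks in our construction overlap along
an expander. The analogy with random fields suggests that for blocks arranged
on a lattice the answer depends on whether its dimension exceeds two.

\appendix

\section{The Upper Bound on the Relaxation Time}
\label{app:upper}

We prove \eqref{eq:upper}, following the approach of Ghosal and Nutz
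\cite{GN}.

\subsection{Concentration of the target}

Every $\nu\in\mathcal B_\Delta^+$ satisfies
\begin{equation}\label{eq:concentration}
\log\E_\nu e^{f-\E_\nu f}\le\Delta n\Lip(f)^2 .
\end{equation}
To see this, put $\alpha=\Delta n\Lip(f)^2/4$. For
$\nu_0\in\mathcal B_\Delta$, the bounded differences inequality bounds the
left side by $\alpha/2$. If $\nu\le2\nu_0$, Jensen's inequality then gives
\[
\E_\nu e^{f-\E_\nu f}\le\E_{\nu\otimes\nu}\cosh\bigl(f(Y)-f(Y')\bigr)
\le1+4(e^\alpha-1)\le e^{4\alpha}.
\]
Inequality \eqref{eq:concentration} passes to tensor products by integrating
one factor at a time.

\subsection{Decay of the semi-dual gap}

Put $e_t=\mathcal J(g_t)-\mathcal J(g^\star)$, $k_t=\KL(m_t\|\nu)$ and
$A=64\beta^2\Delta n$. By \eqref{eq:lipT} and \eqref{eq:duhamel}, the
functions $g_t-\log\nu$ and $g^\star-\log\nu$ have Lipschitz constant at most
$2\beta$. Convexity, the entropy inequality and \eqref{eq:concentration} give
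\[
e_t\le\langle m_t-\nu,g_t-g^\star\rangle
\le\inf_{s>0}\frac{k_t+16s^2\beta^2\Delta n}{s}=\sqrt{Ak_t}.
\]

Along the flow, direct differentiation gives the dissipation identities of
\cite{BD}:
\[
\dot e_t=-k_t-\KL(\nu\|m_t),\qquad
\dot k_t=-\Bigl\langle\log\frac{m_t}\nu,
\mathsf K_{g_t}\log\frac{m_t}\nu\Bigr\rangle\le0 .
\]
Hence $\dot e_t\le-e_t^2/A$ and $e_t\le A/t$. It follows that
$(t/2)k_t\le e_{t/2}\le2A/t$, which proves \eqref{eq:upper} for the flow.

For the iteration, let $\mu_t=\mu Z_{g_{t+1}}/Z_{g_t}$. This is the first
marginal of $\pi_{g_t}\nu/m_t$, and
\[
e_t-e_{t+1}=\KL(\mu\|\mu_t)+\KL(\nu\|m_t).
\]
The kernel $\pi_{g_t}(x\mid y)$ maps $(m_t,\nu)$ to $(\mu,\mu_t)$. The kernel
$\pi_{g_{t+1}}(y\mid x)$ maps $(\mu,\mu_t)$ to $(m_{t+1},\nu)$. By data
processing, $k_{t+1}\le\KL(\mu\|\mu_t)\le k_t$. Thus
\[
e_t-e_{t+1}\ge k_{t+1}\ge e_{t+1}^2/A .
\]
Jensen's inequality gives
$\mathcal J(g^\star)\ge\E_{\mu\otimes\nu}\log K-\E_\nu\log\nu$. Applying
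\eqref{eq:concentration} to $\log K(x,\cdot)$ then gives
$e_0\le4\beta^2\Delta n\le A$. As long as $e_{t+1}>0$,
\[
\frac1{e_{t+1}}-\frac1{e_t}\ge\frac1{A+e_{t+1}}\ge\frac1{2A}.
\]
So $e_t\le2A/(t+2)$, and
$\lceil t/2\rceil k_t\le e_{\lfloor t/2\rfloor}\le4A/t$. This gives
$k_t\le8A/t^2$, as claimed.

\section{Coercivity of the Onsager Operator}
\label{app:coercive}

We prove Theorem~\ref{thm:coercive}. Let $(X,Y)\sim\pi^\star$. A subscript $x$
denotes conditioning on $X=x$. For a function $f$, put $F(x)=\E_xf(Y)$. Then
\begin{equation}\label{eq:total}
\Var_\nu f=\langle f,\mathsf K_{g^\star}f\rangle+\Var_\mu F .
\end{equation}

\subsection{Long horizons}

Index the source blocks by $u$ and the target blocks by $v$. Let $v(i)$ be the
target block containing the coordinate $i$. For $v\ne v'$, let
$\mathsf C_{vv'}(g)$ be the largest absolute mixed second difference of $g$ in
these two blocks, and put $\mathsf C_{vv}=0$. Call $g$ \emph{tame} if all row
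sums of the symmetric matrix $\mathsf C$ are at most $1/2$. Use the same term
for functions of $x$, with the source blocks.

For every $\theta\in\mathbb R^n$, the matrix $\mathsf C(g)$ dominates the
Dobrushin matrix of the law proportional to $e^{g(y)+\theta\cdot y}$. If $g$
is tame, F\"ollmer's covariance estimate \cite{follmer} states that, under this
law,
\begin{equation}\label{eq:follmer}
|\Cov(h,h')|\le\tfrac14\sum_{v,v'}\delta_v(h)\,\mathsf D_{vv'}\,\delta_{v'}(h'),
\qquad \mathsf D=\sum_{k\ge0}\mathsf C^k .
\end{equation}
Here $\delta_v$ is the maximal oscillation in block $v$. The row sums of
$\mathsf D$ are at most $2$.

Extend $\phi(x)=\log\sum_ye^{g(y)+\beta x\cdot y}$ to $[-1,1]^n$. By
\eqref{eq:follmer},
$|\partial_i\partial_j\phi|\le\beta^2\mathsf D_{v(i)v(j)}$. The row of mixed
differences of $\phi$ at a source block $u$ therefore has sum at most
\[
4\beta^2\sum_{i\in u}\sum_j\mathsf D_{v(i)v(j)}\le8\beta^2\Delta^2\le\tfrac12 .
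\]
Thus $\log\mu-\phi$ is tame. The same argument with the endpoints exchanged
shows that $\log\nu+\mathcal Tg$ is tame. The Sinkhorn iterates from
$\log\nu$ are therefore tame. They converge to $g^\star$ modulo constants
\cite{FL}, so $g^\star$ is tame.

Fix $x$. For each $u$, let $x^u$ differ from $x$ only in block $u$, and put
$r_u=\pi^\star(\cdot\mid x^u)/\pi^\star(\cdot\mid x)$. Then
\[
F(x^u)-F(x)=\Cov_x(f,r_u),\qquad r_u\le e^{4\beta\Delta},\qquad
\delta_v(r_u)\le4\beta e^{4\beta\Delta}|u\cap v| .
\]
By \eqref{eq:follmer}, the Gram matrix $(\Cov_x(r_u,r_{u'}))_{u,u'}$ has
absolute row sums at most $8e^{8\beta\Delta}\beta^2\Delta^2\le1$. Its operator
norm is thus at most one, so $\sum_u\Cov_x(f,r_u)^2\le\Var_xf$. The
Efron--Stein inequality gives
$\Var_\mu F\le\frac12\langle f,\mathsf K_{g^\star}f\rangle$. With
\eqref{eq:total}, this proves part (i).

\begin{remark}\label{rem:crude}
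For any $\beta$, the Gram matrix has trace at most $ne^{4\beta\Delta}$. Hence
$\lambda(\mu,\nu)\ge(1+ne^{4\beta\Delta})^{-1}$ whenever
$\mu\in\mathcal B_\Delta$.
\end{remark}

\subsection{A Bochner estimate in the Euclidean case}

The argument uses the duality behind the $L^2$ proof of the Brascamp--Lieb
inequality; see \cite{BGL}. Related bounds for log-concave sources were
obtained by the Pr\'ekopa--Leindler inequality in \cite{CDV}.

Assume that $\E_\mu F=0$. All norms below are in $L^2(\mu)$. Let
$\mathcal Lh=e^U\operatorname{div}(e^{-U}\nabla h)$, and solve
$-\mathcal Lh=F$ with Neumann boundary conditions. Expansion in cosine series
shows that $h\in H^2$. The Poincar\'e inequality gives
$\|\nabla h\|\le\sqrt{C_P}\,\|F\|$. The faces of the cube are flat, so the
integrated Bochner identity has no boundary term:
\[
\|\mathcal Lh\|^2=\|\nabla^2h\|^2+\E_\mu[\nabla h\cdot\nabla^2U\,\nabla h].
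\]
It holds for cosine polynomials, and for $h$ by approximation. Therefore
$\|\nabla^2h\|\le\sqrt{1+LC_P}\,\|F\|$.

Let $\bar y(x)=\E_xY$. Then $|\bar y|\le\sqrt n$, $D\bar y=\beta\Cov_x(Y,Y)$ and
$\nabla F=\beta\Cov_x(f,Y)$. The Cauchy--Schwarz inequality gives
\[
\|F\|^4=\bigl(\E_\mu[\nabla F\cdot\nabla h]\bigr)^2
\le\beta\,\langle f,\mathsf K_{g^\star}f\rangle\,
\E_\mu[\nabla h\cdot D\bar y\,\nabla h].
\]
Testing the equation for $h$ against $\bar y\cdot\nabla h$, we find
\begin{align*}
\E_\mu[\nabla h\cdot D\bar y\,\nabla h]
&=\E_\mu\bigl[(\bar y\cdot\nabla h)F-\bar y\cdot\nabla^2h\,\nabla h\bigr]\\
&\le\sqrt n\,\|\nabla h\|\bigl(\|F\|+\|\nabla^2h\|\bigr)
\le\sqrt{nC_P}\bigl(1+\sqrt{1+LC_P}\bigr)\|F\|^2 .
\end{align*}
Combining the last two displays with \eqref{eq:total} proves part (ii).

\end{document}
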